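# Sampling One-Dimensional Histograms from the Exponential Mechanism in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** A differentially private histogram must protect both its bin boundaries and its bin values. The exponential mechanism can choose both in a single draw. However, the standard ways to sample it take time at least quadratic in the number $n$ of counts, or proportional to $n$ times the number of possible values. The same computation is the bottleneck of exact Bayesian changepoint analysis.

We remove this bottleneck for absolute error, squared error, and every other convex piecewise-polynomial loss. With bin values on a finite uniform grid and any fixed penalty per bin, our algorithm draws an exact sample in expected time $n\cdot\mathrm{poly}(b,\log n)$ on every input. Here $b$ bounds the bit lengths and the description size of a single loss function. Prescribing exactly $k$ bins multiplies the time by $k$. In the penalized case, we also compute the normalizing constant and all boundary probabilities to relative error $\delta$, deterministically and in time $n\cdot\mathrm{poly}(b,\log(n/\delta))$. This last result extends to the Gaussian and Poisson changepoint models with independent boundaries and log-concave conjugate priors.

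**Keywords** Differential privacy · Histogram · Exponential mechanism · Changepoint analysis

## 1 Introduction

A histogram summarizes a sequence of counts by merging neighboring counts into bins. For sensitive data, merging also reduces the noise needed for differential privacy (DP) [5]. Xu et al. [22] observed that the gain depends on where the bins are placed, and that the best placement itself reveals information. They proposed two methods. *NoiseFirst* perturbs the counts and then fits bins to them. *StructureFirst* draws $k-1$ boundaries one at a time, each with a share of the privacy budget, and then perturbs the bin values. Both rely on a dynamic program with order $n^2k$ steps [15].

Each method has a natural ideal form, and the two forms are instances of one distribution:

$$\Pr(H)\ \propto\ \exp\{-\alpha\cdot Error(H,D)-\lambda\cdot(\text{number of bins of }H)\}. \tag{1}$$

When $D$ holds the true counts, (1) is the exponential mechanism [18]. It selects all boundaries and values together, without dividing the budget. When $D$ holds counts already published with Laplace-type noise and the error is absolute, (1) is a posterior distribution, whose mean is the best denoiser under the corresponding prior. With other losses, (1) is the posterior of the classical Bayesian changepoint model [3, 6, 23].

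The obstacle is computational. The standard recursion for (1) has a term for each of the roughly $n^2/2$ possible bins [6]. Treating the bin value as a hidden state instead costs $nU$ operations for $U$ possible values, and $U$ can be exponential in the bit length of a count. The obvious shortcuts are not safe.

*Example 1* If all counts are equal and $\lambda$ is of order $\log(nU)$, every term of the recursion can be an inverse-polynomial fraction of its sum. At high accuracy, nothing can then be pruned. Now let the first third of the counts be $0$ and the rest be $F$, and consider a single bin under absolute error. After the zeros, the value $F$ has relative weight $e^{-\alpha Fn/3}$, so a summary with small absolute error may discard it. At the end it is the most likely value.

We show that convexity of the loss overcomes both difficulties. Our results hold for convex piecewise-polynomial losses with bin values on a finite uniform grid. The notation $\tilde O$ hides factors polynomial in $\log n$, the bit lengths, the description size of one loss, and the number of digits of accuracy.

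- An exact sample from (1) can be drawn in expected time $\tilde O(n)$, or $\tilde O(nk)$ when exactly $k$ bins are required (Theorem 2).
- The normalizing constant of (1), every boundary probability, and the expected value at every position can be approximated deterministically in time $\tilde O(n)$ (Theorem 2).
- For counts with a public bound $F$, an $\epsilon$-DP histogram can be published in expected time $\tilde O(n)$. With high probability, its absolute error exceeds that of the best $k$-bin histogram by $O(k\log(nF)/\epsilon)$, for all $k$ at once (Theorem 3).

To our knowledge, these are the first near-linear bounds for sampling or normalizing (1) that hold on all inputs. The logarithmic factors are large, and we make no claim about practical speed.

The main idea is a sharing argument. As a bin grows, its cost as a function of its value changes by convex increments. We cover the relevant values of each such function by a few dyadic intervals. Convexity forces all functions that need the same interval to be close to one another on it, so one polynomial expansion serves them all.

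Section 2 fixes the notation. Section 3 develops the summation procedure *ChainSum*, and Section 4 uses it in the sampler *JointDraw*. Sections 5 and 6 treat private histograms and changepoint models. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Random Histograms

Bin values lie in $\Theta=\{0,\dots,U-1\}$. Any finite uniform grid can be rescaled to this form. A function on $\Theta$ is *convex* if its second differences are nonnegative.

A histogram $H$ is a list of bins $(l,r,c)$ with $c\in\Theta$, whose intervals $[l,r]$ partition $\{1,\dots,n\}$. Adjacent bins may have the same value. We write $|H|$ for the number of bins and $H(t)$ for the value of the bin containing $t$.

The input consists of convex functions $f_1,\dots,f_n$ and $\varphi$ on $\Theta$. Here $f_t(c)$ is the loss of using value $c$ at position $t$, and $\varphi(c)$ is the price of opening a bin with value $c$. Define

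$$E(H)=\sum_{(l,r,c)\in H}\Big(\varphi(c)+\sum_{t=l}^{r}f_t(c)\Big),\qquad \pi(H)\propto e^{-E(H)}.$$

Let $\pi_k$ be $\pi$ conditioned on $|H|=k$. Put

$$W_{j,i}=f_{j+1}+\dots+f_i,\qquad w(j,i)=\sum_{\theta\in\Theta}e^{-\varphi(\theta)-W_{j,i}(\theta)}.$$

The total weight $Z_i$ of the histograms on the first $i$ positions satisfies

$$Z_0=1,\qquad Z_i=\sum_{j<i}Z_j\,w(j,i). \tag{2}$$

### 2.2 Differential Privacy

Two count sequences are *neighbors* if they differ by one in a single position. A mechanism is $\epsilon$-DP if replacing its input by a neighbor changes the probability of each output by a factor of at most $e^\epsilon$ [5].

### 2.3 Model of Computation

A piecewise polynomial is given by a partition of its domain into intervals, with one polynomial for each. Its *breakpoints* are the half-integers between consecutive intervals. A family of functions on $\Theta$ is *$b$-simple* if:

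- $U\le 2^b$, and each function has at most $b$ pieces, of degree at most $b$;
- all coefficients have absolute value at most $2^b$, and they have a common denominator of at most $2^b$.

We count bit operations on a random access machine with fair random bits. The notation $\tilde O$ hides a polynomial in $b$, in the logarithm of the number of functions, and in the logarithm of the inverse accuracy.

We use two routine facts. First, Faulhaber's formula sums a polynomial exactly over an integer interval, in time polynomial in the degree and the bit lengths. Second, a sublevel set of a convex function on $\Theta$ is an interval, which binary search finds with $O(b)$ evaluations.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\Theta$, $U$ | the set of bin values and its size |
| $\pi$, $\pi_k$ | the target distribution and its restriction to $k$ bins |
| $w(j,i)$ | total weight of the bin $[j+1,i]$ |
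| $Z_i$, $G_i$ | total weight of a prefix, and our estimate of $-\ln Z_i$ |
| $\rho(v)$ | index of the reference function of a cell $v$ |
| $T$ | a Taylor polynomial of $e^{-y}$ |

## 3 ChainSum

A *chain* is a sequence of functions $h_1,\dots,h_m$ on $\Theta$ whose increments $h_1,\ h_2-h_1,\ \dots,\ h_m-h_{m-1}$ are convex. A chain is given by its increments, which we assume to be $b$-simple.

Given two chains $A_1,\dots,A_m$ and $B_1,\dots,B_{m'}$, we want to estimate, for every $i$,

$$Y_i=\sum_{j=1}^m\sum_{\theta\in\Theta}e^{-A_j(\theta)-B_i(\theta)},\qquad Y_i'=\sum_{j=1}^m\sum_{\theta\in\Theta}\theta\, e^{-A_j(\theta)-B_i(\theta)}.$$

Algorithm 1 gives the outline. Sections 3.1–3.3 obtain small absolute error when every $A_j+B_i$ is nonnegative. Section 3.4 sets the parameters and obtains small relative error in general.

**Algorithm 1** ChainSum (chains $A$ and $B$, accuracy $\delta$)

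```
1: Set c_i := -1 for every i
2: for τ = 2^(-q), 2^(-q+1), ..., 1 do
3:     Decompose the chains (τA_j) and (τB_i - c_i) by Lemma 2
4:     Compute all y_i and y'_i for these chains by Equations 3-5
5:     Set g_i := c_i - ln y_i, and then c_i := floor(2g_i - 2)
6: Return g_i and y'_i / y_i for every i
```

We first preprocess each chain by storing the sum of its increments over every dyadic block of indices. This takes near-linear time. Afterwards, any value $h_r(\theta)$ costs $\tilde O(1)$. The restriction of $h_r$ or $h_r-h_{r'}$ to an interval costs $\tilde O(1+\kappa)$, where $\kappa$ counts the breakpoints that the increments involved have in that interval.

### 3.1 Decomposing a Chain

A *cell* is a set of the form $\{a2^s,\dots,(a+1)2^s-1\}$, for integers $a,s\ge0$. Two cells are either disjoint or nested. A cell $v$ is *deep* in an integer interval $K$ if $2\theta-\theta'\in K$ for all $\theta,\theta'\in v$.

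**Lemma 1** *The maximal deep cells of an interval $K\subseteq\Theta$ partition $K$. There are $O(b)$ of them, and they can be listed in time $\tilde O(1)$. If $g$ is concave and nonnegative on $K$ and $v$ is deep in $K$, then $\max_v g\le2\min_v g$.*

*Proof* Deep cells lie in $K$, and every singleton of $K$ is deep. Hence the maximal deep cells partition $K$. A maximal deep cell of size $s$ has a parent that is not deep, so it lies among the first $4s$ or the last $4s$ points of $K$. This leaves at most eight candidates of each size. Finally, for $\theta,\theta'\in v$, concavity gives

$$2g(\theta)\ge g(\theta')+g(2\theta-\theta')\ge g(\theta').\qquad\square$$

The next lemma is the sharing argument.

**Lemma 2** *Let $h_1,\dots,h_m$ be a chain and let $L=\tilde O(1)$ be a positive integer. In time $\tilde O(m)$ we can compute, for each $r$, a family $\mathcal V_r$ of $O(b)$ disjoint cells in $\Theta$, and for each cell $v$ that occurs, an index $\rho(v)$, such that:*

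*(i) if $\theta\in\Theta$ lies in no cell of $\mathcal V_r$, then $h_r(\theta)>h_{r'}(\theta)+L$ for some $r'$;*

*(ii) if $v\in\mathcal V_r$, then $-L\le h_r-h_{\rho(v)}\le3L$ on $v$.*

*Proof* Let $K_1=\Theta$, and for $r>1$ let

$$K_r=\Big\{\theta\in\Theta:\ \max_{r'<r}\big(h_r(\theta)-h_{r'}(\theta)\big)\le L\Big\}.$$

A maximum of convex functions is convex, so $K_r$ is an interval, possibly empty. Start with $\mathcal V_r$ equal to the family of maximal deep cells of $K_r$. Property (i) then holds by definition. Let $\rho(v)$ be the largest $r$ whose initial family contains $v$.

Take $v\in\mathcal V_r$ and put $g=h_r-h_{\rho(v)}+L$. Since $r\le\rho(v)$, the function $g$ is concave, and it is nonnegative on $K_{\rho(v)}$. The cell $v$ is deep in that interval. There are two cases.

- If $\min_v g>2L$, then $h_r>h_{\rho(v)}+L$ throughout $v$. We delete $v$ from $\mathcal V_r$, which preserves (i).
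- Otherwise Lemma 1 gives $0\le g\le4L$ on $v$, which is (ii).

By concavity, evaluating $g$ at the two endpoints of $v$ decides the case.

It remains to find the intervals $K_r$. We process $r$ in increasing order and maintain $\underline h_r=\min_{r'\le r}h_{r'}$. It is stored in a balanced search tree as a partition of $\Theta$ into intervals, each labeled with a minimizing index. The function $h_r-\underline h_{r-1}$ is the convex maximum above, and it can be evaluated in time $\tilde O(1)$. Its sublevel set at $L$ is $K_r$. Its sublevel set at $0$ is the single interval to be relabeled with $r$. Each update creates $O(1)$ intervals, so there are $O(m)$ insertions and deletions in total. □

### 3.2 Accuracy Analysis

Assume for now that $A_j+B_i\ge0$ on $\Theta$ for all $j$ and $i$. Fix an accuracy $\eta\in(0,1)$ and let $L=\lceil\log_2(mU^2/\eta)\rceil$. Let $T$ be the Taylor polynomial of $e^{-y}$ at $0$ of degree $23L$. For $|y|\le3L$, the Lagrange remainder gives

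$$|T(y)e^{y}-1|\le e^{6L}\Big(\frac{3eL}{23L+1}\Big)^{23L+1}\le e^{-17L}.$$

Apply Lemma 2 to both chains. This yields families $\mathcal U_j$ and indices $\rho(u)$ for $A$, and families $\mathcal V_i$ and indices $\rho'(v)$ for $B$. For cells $u$ and $v$ of the respective decompositions, let

$$M_{uv}=A_{\rho(u)}+B_{\rho'(v)},\qquad R_{uv}=\{\theta\in u\cap v:\ M_{uv}(\theta)\le3L\}.$$

The set $R_{uv}$ is an interval, because $M_{uv}$ is convex. Define

$$P_u(\theta)=\sum_{j:\,u\in\mathcal U_j}T\big(A_j(\theta)-A_{\rho(u)}(\theta)\big)\qquad(\theta\in u), \tag{3}$$

$$\Omega_v(\theta)=\sum_{u:\,\theta\in R_{uv}}T\big(M_{uv}(\theta)\big)\,P_u(\theta)\qquad(\theta\in v), \tag{4}$$

$$y_i=\sum_{v\in\mathcal V_i}\sum_{\theta\in v}\Omega_v(\theta)\,T\big(B_i(\theta)-B_{\rho'(v)}(\theta)\big). \tag{5}$$

Define $y_i'$ as in (5), with $\theta\,\Omega_v(\theta)$ in place of $\Omega_v(\theta)$.

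**Lemma 3** *If all $A_j+B_i$ are nonnegative, then $|y_i-Y_i|\le\eta$ and $|y_i'-Y_i'|\le\eta$ for every $i$.*

*Proof* Fix $i$. Call a pair $(j,\theta)$ *kept* if $\theta\in R_{uv}$ for some $u\in\mathcal U_j$ and $v\in\mathcal V_i$. These cells are then unique. For a kept pair, we have at $\theta$

$$A_j+B_i=(A_j-A_{\rho(u)})+M_{uv}+(B_i-B_{\rho'(v)}),$$

and all three terms lie in $[-3L,3L]$. The pair contributes to $y_i$ the product of the three corresponding values of $T$. This product approximates $e^{-A_j(\theta)-B_i(\theta)}\le1$ with relative error at most $7e^{-17L}\le e^{-L}$.

Any other pair contributes nothing, and it satisfies $A_j(\theta)+B_i(\theta)>L$. To see this, suppose first that $\theta$ lies in no cell of $\mathcal U_j$. Property (i) gives a $j'$ with

$$A_j(\theta)+B_i(\theta)>L+A_{j'}(\theta)+B_i(\theta)\ge L.$$

The case of $\mathcal V_i$ is symmetric. In the remaining case, $\theta\in u\cap v$ and $M_{uv}(\theta)>3L$. Property (ii) then gives $A_j(\theta)+B_i(\theta)>3L-2L$.

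So each of the $mU$ pairs causes an error of at most $e^{-L}$ in $y_i$ and at most $Ue^{-L}$ in $y_i'$. The claim follows from the choice of $L$. □

### 3.3 Running Time

For squared error there are no breakpoints, and (3)–(5) are sums of ordinary polynomials over intervals. For absolute error, a cell can have both many users and many breakpoints. The next lemma avoids paying for the product of these two numbers.

**Lemma 4** *Let $D_1,\dots,D_p$ be functions on an interval $v\subseteq\Theta$. Suppose that $D_1$ and the differences $D_{s+1}-D_s$ are given as piecewise polynomials of degree at most $b$, with $\kappa$ breakpoints in total. Let $\Omega$ be a piecewise polynomial on $v$ with $\kappa'$ breakpoints. Suppose that all degrees, including that of $T$, are $\tilde O(1)$, and that all coefficients have $\tilde O(1)$ bits over a common denominator. Then we can compute exactly:*

*(a) the piecewise polynomial $\sum_sT(D_s)$, in time $\tilde O(p+\kappa)$;*

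*(b) all $p$ numbers $\sum_{\theta\in v}\Omega(\theta)T(D_s(\theta))$, in time $\tilde O(p+\kappa+\kappa')$.*

*Proof* Both parts recursively halve an index range $[s,s']$ into $[s,t-1]$ and $[t,s']$. The breakpoints of the consecutive differences within a range cut $v$ into intervals, which we call the *parts* of the range. On each part, $D_t-D_s$ is a polynomial. The ranges at one level of the recursion have at most $p+\kappa$ parts altogether.

(a) For each range we compute

$$\Pi_{s,s'}(\theta,y)=\sum_{r=s}^{s'}T\big(y+D_r(\theta)-D_s(\theta)\big).$$

On each part this is a polynomial in $(\theta,y)$ of degree $\tilde O(1)$. We have $\Pi_{s,s}=T(y)$ and

$$\Pi_{s,s'}(\theta,y)=\Pi_{s,t-1}(\theta,y)+\Pi_{t,s'}\big(\theta,\ y+D_t(\theta)-D_s(\theta)\big).$$

This costs $\tilde O(1)$ per part. The answer is $\Pi_{1,p}(\theta,D_1(\theta))$.

(b) Let $\mathcal P$ be the span of the monomials $\theta^\alpha y^\gamma$ with $\alpha+b\gamma\le b\deg T$. This space has dimension $\tilde O(1)$ and contains $T(y)$. It is closed under adding to $y$ a polynomial in $\theta$ of degree at most $b$. For each part $X$ of a range $[s,s']$, we store the linear functional

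$$\Phi_X(P)=\sum_{\theta\in X}\Omega(\theta)\,P(\theta,D_s(\theta)),\qquad P\in\mathcal P,$$

through its values on the monomials. At the root, Faulhaber's formula gives these values in time $\tilde O(p+\kappa+\kappa')$.

Each part of a child range is a union of parts of its parent. For the left child we add the corresponding functionals. For the right child we first compose each functional with the substitution $y\mapsto y+D_t(\theta)-D_s(\theta)$, and then add. At the leaf $[s,s]$ the only part is $v$, and $\Phi_v(T(y))$ is the required number.

In both recursions, every stored number is a sum of at most $2^{\tilde O(1)}$ products of $\tilde O(1)$ input coefficients and elements of $\Theta$. These products have a common denominator of $\tilde O(1)$ bits. Hence every stored number has $\tilde O(1)$ bits. □

**Lemma 5** *All $y_i$ and $y_i'$ can be computed exactly in time $\tilde O(m+m')$.*

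*Proof* Let $N=m+m'$. For a cell $v$, let $\kappa(v)$ be one plus the number of breakpoints in $v$ of the increments of both chains. The families $\mathcal U_j$ and $\mathcal V_i$ have total size $\tilde O(N)$, and each breakpoint lies in $O(b)$ cells. So the sum of $\kappa(v)$ over the distinct cells that occur is $\tilde O(N)$.

For a cell $u$, list the indices $j$ with $u\in\mathcal U_j$ in increasing order. The consecutive differences of the functions $A_j-A_{\rho(u)}$ involve disjoint sets of increments. Together with the first function, they therefore have at most $2\kappa(u)$ breakpoints in $u$. Lemma 4(a) now gives all $P_u$ in total time $\tilde O(N)$.

If $u$ and $v$ intersect, then $u\cap v$ is the smaller of the two. Each cell is the smaller member of $O(b)$ such pairs, which we find by visiting its ancestors. The term of (4) for the pair $(u,v)$ has $O(\kappa(u\cap v))$ pieces and costs $\tilde O(\kappa(u\cap v))$. We add these terms by sorting their breakpoints and sweeping. This produces all $\Omega_v$, with $\tilde O(N)$ pieces in total, in time $\tilde O(N)$.

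Finally, for each $v$ we apply Lemma 4(b) to the functions $B_i-B_{\rho'(v)}$ with $v\in\mathcal V_i$, once with weight $\Omega_v$ and once with weight $\theta\,\Omega_v$. The same count of breakpoints gives total time $\tilde O(N)$. □

### 3.4 From Absolute to Relative Error

Absolute error suffices once each $B_i$ has been shifted so that its smallest exponent is nonnegative but small. We find these shifts by starting with tiny exponents and doubling them repeatedly.

**Theorem 1** *Given two chains of lengths $m$ and $m'$ with $b$-simple increments, and $0<\delta\le1$, ChainSum computes every $-\ln Y_i$ and every $Y_i'/Y_i$ to additive error $\delta$, in deterministic time $\tilde O(m+m')$.*

*Proof* Let $\mu_i=\min_{j,\theta}(A_j(\theta)+B_i(\theta))$ and $\Lambda=\lceil\log_2(mU)\rceil$. Let $Y_i(\tau)$ be the sum $Y_i$ with all exponents multiplied by $\tau$. It has $mU$ terms, so

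$$-\ln Y_i(\tau)\le\tau\mu_i\le-\ln Y_i(\tau)+\Lambda. \tag{6}$$

Choose $q=\tilde O(1)$ such that $|A_j+B_i|\le2^q$ everywhere. We show that each iteration of Algorithm 1 begins with

$$0\le\tau\mu_i-c_i\le2\Lambda+5. \tag{7}$$

This holds for $\tau=2^{-q}$ and $c_i=-1$.

Assume (7). The chains $(\tau A_j)$ and $(\tau B_i-c_i)$ then satisfy the hypothesis of Lemma 3. Their $i$th sum is $e^{c_i}Y_i(\tau)\ge e^{-2\Lambda-5}$. Take

$$\eta=\delta\,3^{-2\Lambda-5}/(8U).$$

Then $y_i$ has relative error at most $\delta/(8U)$. Evaluating the logarithm to within $\delta/2$ gives $|g_i+\ln Y_i(\tau)|\le\delta$. By (6),

$$g_i-1\le\tau\mu_i\le g_i+1+\Lambda.$$

Hence $\lfloor2g_i-2\rfloor$ satisfies (7) for $2\tau$.

At $\tau=1$, the number $g_i$ is the required estimate. Since $0\le Y_i'/Y_i\le U$, the ratio $y_i'/y_i$ has error at most $(1+U)\eta/y_i\le\delta$. There are $q+1$ iterations, and Lemma 5 bounds the time of each. □

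## 4 JointDraw

JointDraw first computes numbers $G_0=0,G_1,\dots,G_n$ that solve (2) with a small one-sided error:

$$e^{-\delta}\le\sum_{j<i}e^{G_i-G_j}\,w(j,i)\le1\qquad(1\le i\le n). \tag{8}$$

It then generates bins from right to left. Any probability missing from the sum in (8) leads to a restart, which makes the output exact.

**Algorithm 2** JointDraw (losses $f_1,\dots,f_n$, bin price $\varphi$)

```
1: Compute G_0, ..., G_n satisfying Equation 8 with δ = 1/n
2: Set i := n and H := empty
3: while i > 0 do
4:     Select each (j, θ), j < i, with probability
           exp(G_i - G_j - φ(θ) - W_{j,i}(θ));
       with the remaining probability go to line 2
5:     Add the bin (j+1, i, θ) to H and set i := j
6: Return H
```

### 4.1 Correctness

**Lemma 6** *If (8) holds, then $Z_i\le e^{-G_i}\le e^{i\delta}Z_i$ for all $i$. The output of Algorithm 2 has distribution exactly $\pi$, and the expected number of passes is at most $e$.*

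*Proof* The first claim follows from (2) and (8) by induction. The probabilities in line 4 telescope, so one pass returns a given $H$ with probability $e^{G_n-E(H)}$. This is proportional to $\pi(H)$. A pass succeeds with probability $e^{G_n}Z_n\ge e^{-n\delta}=1/e$. □

### 4.2 Running Time

Throughout this subsection, $\varphi,f_1,\dots,f_n$ are convex and $b$-simple.

**Lemma 7** *For $0<\delta\le1$, rational numbers satisfying (8) can be computed deterministically in time $\tilde O(n)$.*

*Proof* We process the index range $[0,n]$ recursively. For a range $[l,r]$ with $l<r$, let $m=\lfloor(l+r)/2\rfloor$. First process $[l,m]$, which fixes $G_l,\dots,G_m$. Next run ChainSum with accuracy $\delta/8$ on

$$\big(G_j+\varphi+W_{j,m}\big)_{j=m,m-1,\dots,l}\qquad\text{and}\qquad\big(W_{m,i}\big)_{i=m+1,\dots,r}.$$

These are chains, because each increment is $\varphi$ or some $f_t$, up to a constant. For each $i\in[m+1,r]$ we record the resulting estimate of $\sum_{j=l}^me^{-G_j}w(j,i)$, in logarithmic form. Then process $[m+1,r]$.

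When the recursion reaches a single index $i>0$, its $O(\log n)$ records cover every $j<i$ exactly once. We add them after factoring out the largest. This gives a number $g$ within $\delta/4$ of $-\ln\sum_{j<i}e^{-G_j}w(j,i)$. Choose $G_i\in[g-3\delta/4,\ g-\delta/4]$ on a fixed dyadic grid of spacing between $\delta/4$ and $\delta/2$. Then (8) holds for $i$.

By the first claim of Lemma 6, each $G_i$ has $\tilde O(1)$ bits, so all chains used have $\tilde O(1)$-simple increments. By Theorem 1, each of the $O(\log n)$ levels of the recursion costs $\tilde O(n)$. □

**Lemma 8** *One pass of Algorithm 2 can be simulated exactly with fair random bits in expected time $\tilde O(n)$.*

*Proof* In line 4, order the pairs by decreasing $j$ and then by increasing $\theta$. Their cumulative probabilities form at most $nU$ thresholds in $[0,1]$. It suffices to locate a uniform $\xi\in[0,1]$ among them.

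An *attempt at precision $p$* reveals $p$ bits of $\xi$ and computes the thresholds it needs to within $2^{-p}$. It aborts if a computed threshold is within $2\cdot2^{-p}$ of the revealed number. Otherwise all its comparisons are correct.

To find $j$, try $\ell=1,2,4,\dots$, capped at $i$. For each $\ell$, apply Theorem 1 to the chains $(\varphi)$ and $(W_{i-r,i})_{r\le\ell}$. This gives $w(j,i)$ for the $\ell$ largest values of $j$, and hence the thresholds that separate their groups. A relative accuracy of $2^{-p-O(1)}$ suffices, because the probabilities sum to at most one. Stop once the group containing $\xi$ is found, or once all groups are exhausted.

To find $\theta$, use binary search within that group. Each comparison applies Theorem 1 to the same chains with $\ell=i-j$, restricted to an initial segment of $\Theta$.

An attempt that returns $(j,\theta)$ thus costs $(i-j)\,\mathrm{poly}(b,\log n,p)$. Any attempt costs at most $n\,\mathrm{poly}(b,\log n,p)$.

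Use the precisions $p_0,p_0+1,\dots$ with the same $\xi$, where $p_0=\lceil\log_2(8n^2U)\rceil$. An attempt aborts only if $\xi$ is within $4\cdot2^{-p}$ of a true threshold. At precision $p_0+s$ this has probability at most $2^{-s}/n$. So aborted attempts and their successors cost $\tilde O(1)$ in expectation per execution of line 4. The remaining attempts cost $\tilde O(n)$ per pass, since the bin lengths sum to at most $n$ and there is at most one restart. □

We can now state the main result.

**Theorem 2** *Let $\varphi,f_1,\dots,f_n$ be convex and $b$-simple, and let $0<\delta\le1$.*

*(a) An exact sample from $\pi$ can be drawn in expected time $n\cdot\mathrm{poly}(b,\log n)$.*

*(b) For $1\le k\le n$, an exact sample from $\pi_k$ can be drawn in expected time $nk\cdot\mathrm{poly}(b,\log n)$.*

*(c) For all $1\le i\le n$, the numbers $\ln Z_i$, $\ln\Pr_\pi(\text{a bin ends at }i)$ and $\mathbb E_\pi H(i)$ can be computed to additive error $\delta$, deterministically and in total time $n\cdot\mathrm{poly}(b,\log(n/\delta))$.*

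*Proof* (a) Combine Lemmas 6–8. The passes are independent, so Wald's identity bounds the expected total time.

(b) We compute layers $G^{(s)}$ for $s=1,\dots,k$, with accuracy $\delta=1/n$. Layer $0$ consists of $G^{(0)}_0=0$. Layer $s\ge1$ has an entry for each $i\ge s$. We require (8) with the exponent $G_i^{(s)}-G_j^{(s-1)}$, where $j<i$ ranges over the entries of layer $s-1$.

Layer $1$ needs one call of ChainSum, on $(\varphi)$ and $(W_{0,i})_{i\le n}$. For $s\ge2$, run the recursion of Lemma 7 on $[s-1,n]$, using layer $s-1$ in the first chain. Each layer costs $\tilde O(n)$.

A pass starts in layer $k$ and descends one layer per bin. It returns each $k$-bin histogram with probability $\exp(G_n^{(k)}-E(H))$. The proofs of Lemmas 6 and 8 apply unchanged.

(c) Run Lemma 7 with an accuracy $\delta'$ on the input and on its reversal. By Lemma 6, this gives $\ln Z_i$ and $\ln\bar Z_i$ to within $n\delta'$, where $\bar Z_i$ is the total weight on positions $i+1,\dots,n$. A bin ends at $i$ with probability $Z_i\bar Z_i/Z_n$, whose logarithm we thus know to within $3n\delta'$.

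Given that a bin ends at $i$, its expected value is

$$Z_i^{-1}\sum_{j<i}Z_j\sum_\theta\theta\,e^{-\varphi(\theta)-W_{j,i}(\theta)}.$$

We estimate this by averaging the ratios that ChainSum returned for $i$, weighted by the corresponding records. Replacing $Z_j$ by $e^{-G_j}$ changes each weight by a factor of at most $e^{n\delta'}$. So for $\delta'\le1/n$ the error is $O(nU\delta')$.

Let $a_i$ be the expected value of the bin ending at $i$, counted as zero when there is none. Define $a_i'$ likewise for the bin starting at $i$. The preceding estimates and their mirror images give both to within $O(nU\delta')$. Exactly one bin starts at or before $t$ and does not end before $t$. Therefore

$$\mathbb E_\pi H(t)=\sum_{i\le t}a_i'-\sum_{i<t}a_i.$$

Taking $\delta'=\delta/(Cn^2U)$ for a large constant $C$ completes the proof. □

## 5 Publishing Private Histograms

### 5.1 Drawing Structure and Values Together

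Let $D=(x_1,\dots,x_n)$ have counts in $\{0,\dots,F\}$ for a public integer $F\ge1$. We treat the two error measures of [22].

- For the sum of absolute errors (SAE), bin values are integers in $[0,F]$. Set $U=F+1$ and $\Delta=1$.
- For the sum of squared errors (SSE), bin values are multiples of $1/n$ in $[0,F]$. Set $U=nF+1$ and $\Delta=2F$.

Let $OPT_k$ be the least error of a $k$-bin histogram on this grid. For SAE it equals the unrestricted optimum, because each bin has an integer median. For SSE, rounding the bin means shows that it exceeds the unrestricted optimum by at most $1/(4n)$.

For rational $\epsilon>0$, let $\lambda=2\lceil\ln(2nU)\rceil$ and

$$E(H)=\frac{\epsilon}{2\Delta}\,Error(H,D)+\lambda|H|.$$

The privacy and accuracy claims below follow the usual analysis of the exponential mechanism [18]. The new part is the running time.

**Theorem 3** *For SAE or SSE as above, sampling from $\pi$ and sampling from $\pi_k$ are both $\epsilon$-DP. They take expected time $\tilde O(n)$ and $\tilde O(nk)$, respectively, where $\tilde O$ hides a polynomial in $\log(nF)$ and the bit length of $\epsilon$. With probability at least $1-\beta$, a sample from $\pi$ satisfies*

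$$Error(H,D)+\frac{\Delta\lambda}{\epsilon}|H|\le\min_k\Big(OPT_k+\frac{2\Delta\lambda k}{\epsilon}\Big)+\frac{2\Delta}{\epsilon}\ln\frac1\beta.$$

*With probability at least $1-\beta$, a sample from $\pi_k$ satisfies*

$$Error(H,D)\le OPT_k+\frac{2\Delta}{\epsilon}\Big(k\ln\frac{enU}{k}+\ln\frac1\beta\Big).$$

*Proof* Each $f_t$ is convex with at most two pieces, so Theorem 2 gives the running times. Passing to a neighbor changes every $E(H)$ by at most $\epsilon/2$. Each weight and the normalizing constant therefore change by a factor of at most $e^{\epsilon/2}$, which proves privacy.

There are at most $(nU)^k$ histograms with $k$ bins, so $\sum_He^{-\lambda|H|/2}\le1$. Let $E^*=\min_HE(H)$. The histograms with

$$E(H)-\lambda|H|/2>E^*+\ln(1/\beta)$$

have total weight at most $\beta e^{-E^*}\le\beta Z_n$. This gives the first bound.

There are also at most $(enU/k)^k$ histograms with $k$ bins. Each one that violates the second bound weighs at most $\beta(enU/k)^{-k}$ times the best one. Summing gives the claim. □

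The SAE bounds also limit the error of all range counts simultaneously, by the triangle inequality.

### 5.2 Improving a Published Histogram

Suppose the counts have already been released as $\hat x_t=x_t+\nu_t$, with independent integer noise satisfying $\Pr(\nu_t=z)\propto e^{-\epsilon|z|}$ for a rational $\epsilon$. An analyst models the true counts by a random histogram, with prior weight $\prod_{(l,r,c)\in H}e^{-\varphi(c)}$ for a convex $b$-simple $\varphi$. Under this prior the boundaries are independent, and the bin values are independent and log-concave.

The posterior is exactly $\pi$ with $f_t(\theta)=\epsilon|\hat x_t-\theta|$. Theorem 2 therefore gives exact posterior samples, and the posterior mean to any desired accuracy, in near-linear time. Under this prior, the posterior mean has the least expected SSE among all ways of post-processing the release, including NoiseFirst.

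## 6 Bayesian Changepoint Models

Our method also handles two standard models with continuous bin values. In both, each gap between consecutive observations is a boundary independently with probability $p\in(0,1)$, and each segment has an independent level $z$.

- In the *Gaussian model*, the level has a Gaussian prior. The observations are independent $N(z,\sigma^2)$, with $\sigma>0$ known.
- In the *Poisson model*, the level has a Gamma prior of shape at least one. The observations are independent Poisson$(z)$.

**Theorem 4** *In either model, suppose that all observations and parameters are multiples of $2^{-b}$ of absolute value at most $2^b$, and let $0<\delta\le1$. The marginal likelihood and all posterior boundary probabilities can be computed to within a factor $e^{\pm\delta}$, deterministically and in time $n\cdot\mathrm{poly}(b,\log(n/\delta))$. In the same expected time, we can draw a segmentation so that every segmentation has its posterior probability up to a factor $e^{\pm\delta}$.*

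*Proof* The joint density of the data and a segmentation is an explicit common factor times a product over segments. Each segment contributes $p/(1-p)$ times the integral over $z$ of the prior density and the likelihood of that segment. Likelihood factors that do not involve $z$ go into the common factor.

After normalization, each integrand is a Gaussian density or a Gamma density of shape at least one. It is therefore unimodal. Its height and first absolute moment are at most $S=n2^{O(b)}$.

Replace each integral by a Riemann sum of mesh $h$, on $[-R,R]$ or $(0,R]$ respectively. Unimodality and Markov's inequality bound the relative error by $O(hS+S/R)$. Taking $1/h$ and $R$ to be powers of two of order $Sn/\delta$ makes this an arbitrarily small constant times $\delta/n$. The grid has $\log U=O(b+\log(n/\delta))$.

In the Gaussian model, the resulting $f_t$ and $\varphi$ are convex quadratics. Only the constant term of $\varphi$ needs rounding.

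In the Poisson model, write $z=h(\theta+1)$. Each function is then affine in $\theta$ plus a nonnegative multiple of $-\ln(\theta+1)$. On each range $2^s\le\theta+1<2^{s+1}$, a Taylor polynomial of degree $O(\log(1/\eta))$ with rounded coefficients approximates the logarithm to within $\eta$. The second differences of $-\ln(\theta+1)$ on $\Theta$ are at least $U^{-2}$. So the approximation is still convex if $\eta\le U^{-2}/4$. We also take $\eta$ to be at most a small constant times $\delta/(n2^b)$, and round the constant terms.

In both models we obtain a convex $\tilde O(1)$-simple instance that reproduces the weight of every segmentation to within $e^{\pm\delta/4}$. Now apply Theorem 2(a), and Theorem 2(c) with accuracy $\delta/4$. □

## 7 Related Work

Xu et al. [22] introduced NoiseFirst and StructureFirst, building on the dynamic program of Jagadish et al. [15]. Ács et al. [1] choose bins by repeated private bisection. The DAWA algorithm of Li et al. [17] perturbs the cost of every interval and then optimizes. It needs time $O(n^2\log n)$ for all intervals, or $O(n\log^2n)$ when lengths are restricted to powers of two, a restriction that can exclude the best partition. JointDraw keeps every partition. Gillenwater et al. [8] earlier avoided budget splitting for quantiles, by sampling a joint exponential mechanism with dynamic programming. Their speedup uses a convolution structure that histogram errors do not have.

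Recursion (2) and backward sampling come from Bayesian changepoint analysis: see Yao [23], Barry and Hartigan [3], and Fearnhead [6], and Adams and MacKay [2] for an online form. These exact methods take at least quadratic time. Truncation [6] and particle resampling [7] are faster, but do not give worst-case relative error in near-linear time. György et al. [11] obtain near-linear time for the related prediction problem by changing the prior over segmentations. Our algorithm leaves the distribution unchanged.

Viewing the cost of a segment as a function of its level is the basis of Rigaill's functional pruning [19] for the optimization problem. That work also uses the fact that comparing two candidates yields an interval, as we do in Lemma 2. Runge et al. [21] exhibit inputs on which no candidate can be pruned. ChainSum combines the competitive candidates, so their number does not matter.

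Replacing exponential kernels by local polynomials is the principle behind the fast Laplace and Gauss transforms [20, 9], which control absolute error. Imbach and Moroz [14] handle a large dynamic range in polynomial evaluation by expanding only the dominant terms. Gupta et al. [10] use a similar idea for softmax sums in fixed dimension $d$, in time $\tilde O(n^{2-1/d})$. Our additional ingredient is Lemma 2, which lets all members of a chain share a near-linear number of expansions.

The remaining tools are classical. Lemma 1 is a discrete Whitney decomposition, and the doubling in Section 3.4 is a scaling argument. The recursion in Lemma 7 follows relaxed multiplication of power series [12]. Turning approximate counts into exact samples goes back to Jerrum et al. [16]. The use of self-consistent upper bounds appears in Huber [13], and adaptive precision in Denise and Zimmermann [4].

## 8 Conclusion

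For convex piecewise-polynomial losses on a finite uniform grid, the exponential mechanism over all one-dimensional histograms, with a penalty per bin, can be sampled exactly in near-linear expected time. Structure and values can thus be protected in a single draw, with no restriction on bin lengths. The same algorithm gives near-linear Bayesian inference for published noisy histograms and for the Gaussian and Poisson changepoint models of Section 6.

The method is offline, requires one scalar value per bin, and does not cover arbitrary priors on bin lengths. Its privacy guarantee concerns the output and not the running time. Reducing the logarithmic factors enough for practical use remains open.
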